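# Near-Minimax Regret for Every Delay Distribution in Bilateral Trade against a Smooth Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that posts prices to a seller and a buyer may hear only acceptances, and may hear them late. We study this problem when the platform posts two weakly budget-balanced prices and an oblivious adversary chooses valuation distributions with bounded marginal densities. We determine the minimax regret, up to polylogarithmic factors, for every delay distribution, using algorithms that do not know the distribution. When delays are independent of each other and of the valuations, the regret is an explicit function of the probabilities of early arrival. When delays may depend on the valuations, it is $\widetilde\Theta\big(T^{3/4}+\sqrt{T\,\mathbb E\min\{D,D',T\}}\big)$, where $D,D'$ are the delays of two independent rounds. The two rates can differ polynomially, and both can be polynomially smaller than the square root of the total delay. The second algorithm also handles history-dependent delays that cannot react to the current prices and, under global budget balance, arbitrary valuations.

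## 1 Introduction

In online bilateral trade, a platform posts prices to a stream of seller–buyer pairs and competes with the best fixed price (Cesa-Bianchi et al., 2024a). Anonymous (2027) recently added a realistic obstacle: only acceptances are reported, and they are reported after a delay. The platform therefore cannot tell a rejection from a slow acceptance.

For independent sellers and buyers with i.i.d. valuations, that work proves regret $\widetilde O(T^{2/3}+\mu)$, where $\mu$ is the mean delay. The bound is the same for exogenous and valuation-dependent delays. It leaves open both adversarial valuations and adversarial or history-dependent delays.

The literature suggests an answer. Without delays, the regret against a smooth adversary is linear with one price and $\widetilde\Theta(T^{3/4})$ with two (Cesa-Bianchi et al., 2024b). In adversarial bandits, delays add the square root of the total delay. One would thus expect $T^{3/4}+\sqrt{T\mu}$.

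We show that the mean delay does not determine the regret in either delay model. Our contributions are the following. Unless stated otherwise, they concern two weakly budget-balanced prices and valuations with bounded marginal densities.

- **Exogenous delays.** Suppose that the adversary is oblivious and that each side's delays are i.i.d. and independent of everything else. Let $F(L)$ be the probability that both delays of a round are below $L$. For every such law, the minimax regret is $\widetilde\Theta(\rho)$, where
$$\rho=\max_{1\le L\le T}\ \min\left\{\sqrt{TL},\ \Big(\frac{T}{F(L)}\Big)^{1/2}+\Big(\frac{TL^2}{F(L)}\Big)^{1/4}\right\}.\tag{1}$$
- **Valuation-dependent delays.** If the oblivious adversary may couple delays with valuations, the minimax regret is $\widetilde\Theta\big(T^{3/4}+\sqrt{T\,\mathbb E\min\{D,D',T\}}\big)$. We also obtain matching bounds when the delay laws change arbitrarily over time.
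- **History-dependent delays.** Against an adaptive adversary that does not see the current prices, we obtain regret $\widetilde O(T^{3/4}+\mathbb E\sqrt V)$. Here $V$ counts the pairs of rounds whose distance is at most both of their delays. Under global budget balance, this upper bound holds for arbitrary valuations.

The table shows some consequences, up to logarithmic factors and for $\mu\le T$.

| Delay of each agent | Exogenous | Valuation-dependent | $T^{3/4}+\sqrt{\text{total delay}}$ |
|---|---|---|---|
| constant $\mu$ | $T^{3/4}+\sqrt{T\mu}$ | $T^{3/4}+\sqrt{T\mu}$ | $T^{3/4}+\sqrt{T\mu}$ |
| uniform on $\{0,\dots,\mu-1\}$ | $T^{3/4}+T^{1/2}\mu^{1/3}$ | $T^{3/4}+\sqrt{T\mu}$ | $T^{3/4}+\sqrt{T\mu}$ |
| $\Pr(\text{delay}\ge u)=(1+u)^{-1/4}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{7/8}$ |

### 1.1 Related Work

**Online bilateral trade.** Our feedback model, and the use of boundary prices to sample delays, come from Anonymous (2027). The two-price estimator comes from Azar et al. (2022) and Cesa-Bianchi et al. (2024b). Our hard instances follow the latter's idea of hiding a spike in a plateau. Bernasconi et al. (2024) introduced global budget balance and the two-phase scheme that we use for it. Chen et al. (2025) showed that their $\widetilde O(T^{3/4})$ rate is tight. We know of no earlier bound for adversarial valuations with delayed acceptance-only feedback.

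**Bandits with delayed feedback.** Block lower bounds for constant delays go back to Weinberger & Ordentlich (2002). The reduction of Joulani et al. (2013) would give $\widetilde O((1+\mu)^{1/4}T^{3/4})$ here if rejections were reported. Thune et al. (2019) and Zimmert & Seldin (2020) prove bounds in terms of the total delay, refined by skipping rounds. For stochastic rewards, Vernade et al. (2017) reweight censored conversions and Lancewicki et al. (2021) obtain bounds in terms of delay quantiles. In capacity-constrained optimization, Ryabchenko et al. (2026) use importance weights over random timeouts, and Xiang et al. (2026) show that the placement of delays in time matters.

**Techniques.** Estimating a power series from independent copies is a standard Monte Carlo device (Wagner, 1987). Dughmi et al. (2017) sample exponential weights exactly from noisy values. Our use of exponential perturbations follows Kalai & Vempala (2005) and Miller et al. (2013). Lemma 5 combines a positivity argument of the kind used by Zames & Falb (1968) with a discrete form of Young's (1936) integration estimate.

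## 2 Model

In round $t\in[T]$, a seller and a buyer arrive with valuations $S_t,B_t\in[0,1]$. The learner posts $P_t$ to the seller and $Q_t$ to the buyer. Except in Theorem 4(ii), we require weak budget balance: $P_t\le Q_t$.

**Delayed Acceptance-Only Feedback.** If $S_t\le P_t$, a seller signal labelled $t$ arrives at the end of round $t+D_t^s$. If $Q_t\le B_t$, a buyer signal labelled $t$ arrives at the end of round $t+D_t^b$. Nothing else is observed. Delays take values in $\{0,\dots,T\}$, so a signal with delay $T$ never arrives. We write $D_t=\max\{D_t^s,D_t^b\}$.

**Gain from Trade and Regret.** Let $GFT_t(p,q)=(B_t-S_t)\mathbb I\{S_t\le p,\ q\le B_t\}$ and
$$R_T=\sup_{p\in[0,1]}\mathbb E\sum_{t=1}^T\big(GFT_t(p,p)-GFT_t(P_t,Q_t)\big).$$

**Delay Models.** We consider three increasingly general models.

- *Exogenous.* The adversary fixes the law of each pair $(S_t,B_t)$ in advance, and rounds are independent. The delays $D_t^s\sim\mathcal D^s$ and $D_t^b\sim\mathcal D^b$ are independent of each other and of the valuations. We put $F(L)=\Pr(D_t<L)$ and $a_L=\sqrt{T/F(L)}\in[\sqrt T,\infty]$. Then $\rho=\max_L\min\{\sqrt{TL},\,a_L+\sqrt{La_L}\}\ge T^{3/4}$.
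- *Valuation-dependent.* Marginal delay laws $\mathcal D_t^s,\mathcal D_t^b$ are given. The adversary fixes in advance any laws of $(S_t,B_t,D_t^s,D_t^b)$ with these marginals. Rounds are independent.
- *History-dependent.* The adversary chooses the law of this tuple after seeing all earlier rounds. The tuple is drawn independently of the learner's randomization in round $t$.

We write $\mathfrak R_T^{\rm exo}$ and $\mathfrak R_T^{\rm val}$ for the minimax regrets in the first two models, for the given delay laws.

**Common Assumptions.** Except in Theorem 4(ii), each of $S_t$ and $B_t$ has density at most $M$ given the past. They may be correlated. We assume that $T$ exceeds a universal constant. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides factors polynomial in $M$ and $\log T$.

Let $g_t(p)$ be the expectation of $GFT_t(p,p)$ given the past. It is $M$-Lipschitz. Indeed, raising $p$ by $h$ adds trades of probability at most $Mh$ and removes trades of probability at most $Mh$.

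To *probe* a price $p$, the learner draws $U\sim\mathrm{Unif}[0,1]$ and posts $(\min\{U,p\},\max\{U,p\})$. Both agents accept exactly when $S_t\le p\le B_t$ and $S_t\le U\le B_t$. Given the valuations, this has probability $GFT_t(p,p)$.

## 3 Lower Bound

Both lower bounds hold even if the learner knows the delay laws.

Under exogenous delays, the adversary has two strategies. First, it can change the better price at random every $L$ rounds. Exploration is costly, so the learner gains nothing from it when $LF(L)\le1$. Second, it can hide one narrow spike at an unknown price during an unknown block. The learner must then search all prices in all blocks, using only signals that arrive in time.

**Theorem 1.** *For $M\ge3$ and all exogenous delay laws, $\mathfrak R_T^{\rm exo}\ge c\rho$.*

Under valuation-dependent delays, the adversary can confine its changes to slow agents. Define
$$\epsilon_t(u)=\max\{\Pr(D_t^s\ge u),\Pr(D_t^b\ge u)\},\qquad \overline V=\sum_{s<t}\epsilon_s(t-s)\,\epsilon_t(t-s).$$

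**Theorem 2.** *For $M\ge3$ and every sequence of marginal delay laws,*
$$\mathfrak R_T^{\rm val}\ge c\Big(T^{3/4}+\sqrt{\overline V/\log T}\Big).$$
*This holds even if each agent's delay may depend only on that agent's valuation.*

## 4 Adversarial Valuations with Exogenous Stochastic Delays

Against an oblivious adversary, regret depends only on the marginal law of each action. We use the few signals that arrive early to give the action almost the marginal law of exponential weights run with a short lag.

There are two obstacles. Exponential weights is nonlinear, so unbiased gain estimates produce a biased action law. Also, early signals are too scarce to cover a fine grid of prices. We handle the first with a randomized Taylor series. We handle the second by predicting which prices will matter.

Let $\ell=\lceil C_0(M+\ln T)\rceil$ for a large universal constant $C_0$, and use the price grid $\{1/T,2/T,\dots,1\}$. The algorithm proceeds in runs with parameter $W$. In a run, put
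$$\gamma=\ell^{14}W/T,\qquad L_0=\lceil W^2/T\rceil,\qquad n=\ell^8L_0 .$$
The *levels* are the integers $j\ge0$ with $L_j:=2^jL_0\le T$. There are fewer than $\ell$ of them. For each level, put
$$\lambda_j=1+\frac{L_j}{W},\qquad \theta_j=\frac{T\lambda_j^2}{W^2},\qquad m_j=\Big\lceil\frac{\ell^3L_j}{W}\Big\rceil,\qquad \pi_j=\frac{\gamma}{\ell^3m_j}.$$
Level $j$ divides $[0,1]$ into $m_j$ equal *cells*. Since $m_j\le\ell^3\lambda_j$,
$$W\pi_j\theta_j\ge\ell^8\lambda_j,\qquad n\theta_j\ge\ell^8\lambda_j^2.\tag{2}$$

> **Algorithm 1: Simulated Exponential Weights**
>
> For $W=T^{3/4},2T^{3/4},4T^{3/4},\dots$, perform the following run.
>
> 1. If $\gamma>1$, post any price until the horizon.
> 2. Calibrate as in Stage I. Number the subsequent rounds $t=1,2,\dots$
> 3. For each grid price $p$, draw an independent exponential variable $Z_p$ of mean $\ell$.
> 4. In round $t$, draw a uniform *colour* in $\{0,\dots,\ell-1\}$.
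>    - With probability $\gamma$, draw $j$ uniformly from $\{0,\dots,\ell-1\}$. If $j$ is a level, draw a uniform position in $\{1,\dots,\ell m_j\}$ and probe the price at that position of the level-$j$ list. The list consists of the cell midpoints for colour $0$, and is $A_{j,t}$ (Stage III) for other colours. If there is no such level or price, post any price.
>    - Otherwise, post $(p,p)$ with $p\sim\widehat x_t$ (Stage IV).
> 5. End the run after round $L_j$ if the test of level $j$ fails.

**Stage I: Boundary-price calibration.** For each colour $i$, post $(0,0)$ for $n$ rounds and $(1,1)$ for $n$ rounds. The buyer always accepts the former and the seller always accepts the latter. Pair these rounds, and let $X_j^i$ count the pairs in which both guaranteed signals have delay below $L_j$. Then $X_j^i\sim\mathrm{Bin}(n,F(L_j))$, and it is known by round $L_j$.

Put $u_j^i=(n+1)/(X_j^i+1)$. The test of level $j$ fails if $X_j^0<2n\theta_j$. Let $N$ be the number of rounds of the run after calibration.

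**Lemma 1.** *With probability at least $1-T^{-3}$, every level with $L_j<N$ has $F(L_j)\ge\theta_j$. If $W\ge4\rho$, then with probability at least $1-T^{-3}$ no test fails.*

**Stage II: Pilot estimation.** The distribution that we want to simulate is
$$x_t(p)\propto e^{G_t(p)+Z_p},\qquad G_t(p)=\frac1W\sum_{1\le s\le t-L_0}g_s(p).$$
The windows $I_{t,j}=\{s\ge1:L_j\le t-s<2L_j\}$ partition the range of this sum. Define
$$H_{t,j}^i(p)=\frac{u_j^i}{W\pi_j}\,\#\{s\in I_{t,j}:\ s\text{ probes }p\text{ with colour }i\text{ and level }j,\text{ both accept, }D_s<L_j\}.$$
This quantity is observable before round $t$. Let $\mathrm{mid}_j(p)$ be the midpoint of the level-$j$ cell of $p$. The *pilot estimate* is $\widetilde G_t(p)=\sum_jH^0_{t,j}(\mathrm{mid}_j(p))$.

**Stage III: Candidate lists.** Call $\widetilde G_t(p)+Z_p$ the *score* of a grid price $p$. Let $A_{j,t}$ contain the prices whose score is within $\ell-1$ of the best score in their level-$j$ cell. Let $C_t$ contain those within $\ell-2$ of the best score overall.

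Let $\mathcal F$ be generated by $Z$, the colours, and the calibration and probe data of colour $0$. It determines $N$, the pilot estimates and all lists. The next lemma says that the lists are short, and that they contain each relevant price well before it is needed.

**Lemma 2.** *There is an event $\mathcal E\in\mathcal F$ of probability at least $1-T^{-2}$ on which, for all $t\le N$, all levels $j$ and all $s\in I_{t,j}$,*
$$\|\widetilde G_t-G_t\|_\infty\le\tfrac1{32},\qquad |A_{j,t}|\le\ell m_j,\qquad C_t\subseteq A_{j,s}.$$

**Stage IV: Bias removal.** For $i\ge1$ and $p\in C_t$, let $\xi_t^i(p)$ be $\sum_jH^i_{t,j}(p)-\widetilde G_t(p)$, clipped to $[-\frac1{16},\frac1{16}]$. Put $\beta=\ell^3\sqrt T/W$.

**Lemma 3.** *The event $\mathcal E$ can be chosen so that the following also holds on it for all $t\le N$. Given $\mathcal F$, the vectors $\xi_t^1,\dots,\xi_t^{\ell-1}$ are independent, and each has mean within $\beta$ of $G_t-\widetilde G_t$ at every price in $C_t$.*

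Let $\widetilde x$ be the distribution on $C_t$ proportional to $e^{\widetilde G_t+Z}$, and define
$$f(\xi)_p=\frac{\widetilde x_pe^{\xi_p}}{\sum_{p'}\widetilde x_{p'}e^{\xi_{p'}}}.$$
Let $f_k$ be the $k$th derivative of $f$ at $0$ divided by $k!$, viewed as a symmetric $k$-linear map. The learner uses
$$\widehat x_t=\widetilde x+\sum_{k=1}^{\ell-1}f_k(\xi_t^1,\dots,\xi_t^k).$$

**Lemma 4.** *The vector $\widehat x_t$ is always a probability distribution. On $\mathcal E$, for all $t\le N$,*
$$\big\|\mathbb E[\widehat x_t\mid\mathcal F]-x_t\big\|_1\le15\beta.$$

These lemmas yield an upper bound matching Theorem 1.

**Theorem 3.** *In the exogenous model, for all delay laws, Algorithm 1 satisfies $R_T\le C(M+\log T)^{14}\rho$. It needs to know only $T$ and $M$.*

## 5 Adversarial Valuations with Valuation-Dependent Delays

When delays depend on valuations, early signals are not representative and cannot be reweighted. We instead credit each signal on arrival. The cumulative gains seen by the learner then differ from the correctly dated ones by the signals in transit. We design an update that tolerates this difference.

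We work in the history-dependent model and define
$$V=\#\{(s,t):1\le s\le t\le T,\ t-s\le\min\{D_s,D_t\}\}\ \le\ T+\sum_tD_t .$$

The algorithm uses batches of length $L=\lceil\sqrt T\rceil$ and $K\le L$ *arms*. Arm $k$ consists of a price pair, a reward $r_t(k)\in[0,1]$, a weight $w_k\in[0,1]$ and a probe. These must satisfy
$$w_k\Pr(\text{both accept the probe}\mid S_t,B_t)=r_t(k).$$
For example, a price $p$ gives an arm with pair $(p,p)$, reward $GFT_t(p,p)$ and weight $1$.

> **Algorithm 2: Exponential Weights with Long Memory**
>
> Start a run with $W=T^{3/4}$. A run numbers its batches from $1$ and ignores signals from earlier runs. At the start of batch $m$:
>
> 1. If $\|\Delta^{(m)}\|_{\rm var}>W$ (Step 1), start a new run at this batch with $W$ doubled.
> 2. Compute the distribution $x_m$ of the current batch (Step 2).
> 3. In each round of the batch, probe a uniform arm with probability $K/L$. Otherwise, post an arm drawn from $x_m$.

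**Step 1: Measuring the signals in transit.** Let $\widehat r_t(k)=Lw_k\mathbb I\{\text{round }t\text{ probes }k\text{ and both accept}\}$. Let $o(t)$ be the batch of round $t$, and let $v(t)>o(t)$ be the first batch starting after round $t+D_t$. At the start of batch $m$, the learner knows
$$Y_i=\sum_{t:\,v(t)\le i}\widehat r_t,\qquad \Delta_i^{(m)}=\sum_{t:\,o(t)\le i<v(t)\le m}\widehat r_t\qquad(0\le i\le m).$$
Rejections contribute zero, so they need not be observed. For a path $\Delta$, define
$$\|\Delta\|_{\rm var}^2=\max_{i_0<i_1<\cdots}\ \sum_h\|\Delta_{i_h}-\Delta_{i_{h-1}}\|_\infty^2 .$$

**Step 2: Updating on all time scales.** Let $J=\lceil\log_2T\rceil$ and $y_i=0$ for $i\le0$. Define $y_i\in\mathbb R^K$ and $x_i$ recursively by
$$\sum_{j=0}^{J-1}2^{-j}(y_i-y_{i-2^j})=\frac{Y_i-Y_{i-1}}W,\qquad x_i(k)\propto e^{y_i(k)}.\tag{3}$$
Ordinary exponential weights keeps only the term $j=0$. The other terms make the learner earn a surplus whenever its distribution moves, on any time scale. This surplus pays for misdated gains.

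**Lemma 5 (Robustness).** *For all paths $Y,\Delta$ indexed by $0,\dots,m$ with $m\le T$, and every basis vector $e_k$, rule (3) satisfies*
$$\sum_{i=1}^m\big\langle (Y+\Delta)_i-(Y+\Delta)_{i-1},\,e_k-x_i\big\rangle\le WJ\ln K+4\|\Delta\|_{\rm var}+\frac{J\|\Delta\|_{\rm var}^2}{2W}.$$

**Step 3: Bounding the variation.** Rounds whose signals are in transit at the same moment form many of the pairs counted by $V$. This controls $\|\Delta^{(m)}\|_{\rm var}$. Write $x_{[t]}$ for the distribution in use in round $t$.

**Lemma 6 (Regret over arms).** *For every arm $k$ and every stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\langle r_t,e_k-x_{[t]}\rangle\le C\big(T^{3/4}+\mathbb E\sqrt V\big)\log^3T .$$

**Theorem 4.** *In the history-dependent model, the following guarantees hold with knowledge of $T$ alone.*

*(i) Algorithm 2 on the prices $k/K$, with $K=\lceil T^{1/4}\rceil$, is weakly budget balanced and satisfies*
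$$R_T\le MT^{3/4}+C\big(T^{3/4}+\mathbb E\sqrt V\big)\log^3T.$$

*(ii) For arbitrary valuations, with no density bound, there is an algorithm whose total profit $\sum_t(Q_t-P_t)\mathbb I\{\text{trade in round }t\}$ is always nonnegative and for which*
$$R_T\le C\big(T^{3/4}+\mathbb E\sqrt V\big)\log^4T.$$

In the valuation-dependent model, rounds are independent and $\epsilon_t(u)\le\Pr(D_t\ge u)\le2\epsilon_t(u)$. Hence $\mathbb EV\le T+4\overline V$. For fixed $M\ge3$, Theorems 2 and 4(i) give
$$\mathfrak R_T^{\rm val}=\widetilde\Theta\Big(T^{3/4}+\sqrt{\overline V}\Big).$$
If the delay laws do not change over time, then $\overline V=\sum_{u=1}^{T-1}(T-u)\epsilon(u)^2$. Since $\epsilon$ is nonincreasing, this is $\Theta(T\,\mathbb E\min\{D,D',T\})$, as stated in the introduction.

## 6 Conclusion and Discussion

Against a smooth oblivious adversary, we determined the cost of every delay distribution up to polylogarithmic factors. With exogenous delays, a few early signals can stand in for the missing ones. With valuation-dependent delays they cannot, and the cost is governed by the smaller of two independent delays.

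**Future Directions.** We have not optimized the logarithmic factors, which are large in Theorem 3. Our lower bounds use weak budget balance, so we do not claim that Theorem 4(ii) is tight for each delay law. Delays that react to the current prices are outside all three models.

## A Hard Instances

**Base law.** With probability $1/2$, draw $B\sim\mathrm{Unif}[\frac34,1]$ and, independently, $S$ with density $1/((\frac78-x)\ln5)$ on $[\frac14,\frac34]$. Otherwise, draw from the image of this law under $(S,B)\mapsto(1-B,1-S)$. Both marginal densities are at most $3$. On $\mathcal R=[\frac14,\frac34]\times[\frac34,1]$, the joint density exceeds $1.9$.

At a single price $p\in[\frac14,\frac34]$, the two components contribute expected gains $(p-\frac14)/(2\ln5)$ and $(\frac34-p)/(2\ln5)$. Their sum is $g^*=1/(4\ln5)$. At any other single price, only one component can trade, and its total surplus is $g^*$. Since $GFT(p,q)\le GFT(p,p)$ for $p\le q$, no admissible pair earns more than $g^*$.

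**Perturbations.** Let $\phi,\psi$ be $1$-Lipschitz functions supported in $[\frac38,\frac58]$ and $[\frac{13}{16},\frac{15}{16}]$ respectively. Add $-\phi'(x)\psi'(y)$ to the density of $(S,B)$. Call a pair $(p,q)$ *costly* if $q>\frac{13}{16}$, and *cheap* otherwise. The perturbed law has the following properties.

**(P1)** The marginals are unchanged, and the density on $\mathcal R$ is at least $0.9$.

**(P2)** A cheap pair earns at most $g^*+\phi(p)\int\psi$, with equality if $p=q\in[\frac14,\frac34]$. Indeed, its gain changes by $-\int_0^p\!\int_0^1(y-x)\phi'(x)\psi'(y)\,dy\,dx=\phi(p)\int\psi$.

**(P3)** A costly pair earns at most $g^*-\frac1{256}$. Only $\mathcal R$ can trade, and its total surplus is still $g^*$. The part of $\mathcal R$ with $B\le\frac{13}{16}$ does not trade. That part has mass $\frac18$ and mean surplus at least $\frac1{32}$.

**(P4)** The probabilities of the four outcomes of the two acceptance decisions change by $\pm\phi(p)\psi(q)$. If this is nonzero, the pair is costly, and by (P1) each outcome has probability at least $0.9/128$. Since KL divergence is at most $\chi^2$ divergence, the divergence from the base outcome law to the perturbed one is at most $C\phi(p)^2$.

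We use two fixed functions. Let $\psi_0$ be the tent of height $\frac1{16}$ on $[\frac{13}{16},\frac{15}{16}]$, so that $\int\psi_0=\frac1{256}$. Let $\phi_0$ interpolate linearly the values $0,\frac1{16},-\frac1{16},0$ at $\frac6{16},\frac7{16},\frac9{16},\frac{10}{16}$.

## B Omitted Proofs

### B.1 Proof of Theorem 1

Fix a learner with worst-case regret $R$. Divide time into blocks of length $L$, the last possibly shorter. When analysing a block, we enrich the feedback. The learner is told everything about earlier blocks. After each round of the current block, it is told both delays, and the decision of each agent whose delay is below $L$. This determines all the real feedback available within the block. By (P1), a round with $D_t\ge L$ has the same observation law under every perturbation.

**Random signs.** Suppose that $LF(L)\le1$. Perturb each block $I$ by $(\sigma_I\phi_0,\psi_0)$, with independent uniform signs $\sigma_I$. By (P2), the better of the prices $\frac7{16}$ and $\frac9{16}$ earns $Tg^*+2^{-12}\big|\sum_I\sigma_I|I|\big|$. By Khintchine's inequality, this has mean at least $Tg^*+c\sqrt{TL}$.

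Call a block *exposed* once one of its costly rounds has had $D_t<L$. By (P4), every unexposed history has the same likelihood under both signs. Thus a cheap round earns at most $g^*$ on average before exposure, and at most $g^*+2^{-12}$ afterwards.

Let $\nu$ be the expected number of costly rounds in $I$. Exposure has probability at most $\nu F(L)$. By (P3), the learner's expected gain in $I$ is at most
$$|I|g^*-2^{-8}\nu+2^{-12}L\nu F(L)\le|I|g^*.$$
Hence $R\ge c\sqrt{TL}$. For a general $L$, apply this bound to $L'=\lfloor\min\{L,1/F(L)\}\rfloor\ge1$, which satisfies $L'F(L')\le1$. We get
$$R\ge c\min\{\sqrt{TL},a_L\}.\tag{4}$$

**A hidden spike.** There are $m\ge T/(2L)$ full blocks. Split $[\frac38,\frac58]$ into $K\ge12$ equal open cells, and let $\phi_k$ be the tent of height $1/(8K)$ on cell $k$. Instance $(I,k)$ uses the perturbation $(\phi_k,\psi_0)$ in block $I$ and the base law elsewhere.

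Let $U_{I,k}$ count the rounds of $I$ whose seller price is in cell $k$, and let $U'_{I,k}$ count the costly ones among them. Under the base instance, $\sum\mathbb EU_{I,k}\le mL$, and $\sum\mathbb EU'_{I,k}\le256R$ by (P3). By Markov's inequality, some $(I,k)$ has
$$\mathbb EU_{I,k}\le\frac{3L}K\le\frac L4,\qquad \mathbb EU'_{I,k}\le\frac{768R}{mK}.$$

Compare the enriched histories up to the end of $I$ under the base instance and instance $(I,k)$. By the chain rule and (P4), their KL divergence is at most $CF(L)R/(mK^3)$.

If this is at most $1/8$, Pinsker's inequality gives $\mathbb EU_{I,k}\le L/2$ under instance $(I,k)$. The peak of $\phi_k$ is optimal in every round, and each round of $I$ outside cell $k$ loses at least $c/K$ against it. Then $R\ge cL/K$. In either case,
$$R\ge c\min\{L/K,\ a_L^2K^3/L\}.$$
Take $K=12$ if $L<a_L$, and $K=\lceil12\sqrt{L/a_L}\rceil$ otherwise. This gives
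$$R\ge c\min\{L,\sqrt{La_L}\}.\tag{5}$$

If $L\le a_L$, the $L$th term of (1) is at most $2\min\{\sqrt{TL},a_L\}$, and (4) applies. Otherwise that term is at most $2\sqrt{La_L}\le 2L$, and (5) applies. ∎

### B.2 Proof of Theorem 2

Inequality (5) with $F\equiv1$ and $L=T$ gives the bound $cT^{3/4}$ without delays. It persists under any delays that are independent of the valuations, because an undelayed learner can simulate them.

Now fix a block length $L$ and put $\eta_t=\Pr(D_t^b\ge L)$. In round $t$ of block $I$, use the perturbation $(\sigma_I\phi_0,\psi_t)$, where $\psi_t=\min\{\psi_0,\eta_t/16\}\ge\eta_t\psi_0$.

The set $\Omega_t=\{\psi_t'\ne0\}$ has length $\eta_t/8$, so $\Pr(B_t\in\Omega_t)=\eta_t/4$. We can therefore choose a conditional law of $D_t^b$ given $B_t$ that has the prescribed marginal and makes $D_t^b\ge L$ whenever $B_t\in\Omega_t$. By (P1), the same conditional law works for both signs. Let $D_t^s$ be independent of everything else.

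The joint law of $(S_t,\,B_t\mathbb I\{B_t\notin\Omega_t\})$ does not depend on the sign, because $\int\psi_t'=0$. Buyers in $\Omega_t$ are silent throughout the block. Thus the learner's actions in $I$ are independent of $\sigma_I$. By (P2) and (P3), it earns at most $Tg^*$ on average. Comparing with the prices $\frac7{16}$ and $\frac9{16}$ as before gives
$$\mathfrak R_T^{\rm val}\ge c\Big(\sum_I\Big(\sum_{t\in I}\eta_t\Big)^2\Big)^{1/2}.$$
By reflection, the same holds for the seller's delays. Writing $e_I=\sum_{t\in I}\epsilon_t(L)$, we conclude that $\sum_Ie_I^2\le C(\mathfrak R_T^{\rm val})^2$.

If $L\le t-s<2L$, then $t$ lies in one of the two blocks after that of $s$. By Cauchy–Schwarz, such pairs contribute at most $2\sum_Ie_I^2$ to $\overline V$. Summing over $L=1,2,4,\dots$ gives $\overline V\le C(\mathfrak R_T^{\rm val})^2\log T$. ∎

### B.3 Proof of Lemma 1

In Sections B.3–B.7, we condition on the starting time of the run. It depends only on delays of earlier rounds. We consider runs with $\gamma\le1$, so that $\ell^{14}\le T^{1/4}$ and $T^{-1/2}\le\beta\le\ell^{-11}$. Each union bound involves at most $T^5$ events, each of probability at most $4e^{-\ell/3}$. For large $C_0$, its total is at most $T^{-3}$.

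If $F(L_j)<\theta_j$, then by the Chernoff bound the test passes with probability at most $e^{-n\theta_j/3}$. A level with $L_j<N$ has passed its test. Together with (2), this proves the first claim.

Suppose that $W\ge4\rho$, and write $a=a_{L_j}$. Since $\sqrt{TL_j}\ge W>\rho$, definition (1) gives $a+\sqrt{L_ja}\le W/4$. Hence
$$\sqrt{\theta_j/F(L_j)}=\frac aW+\frac{aL_j}{W^2}\le\frac14+\frac1{16}<\frac12 .$$
So $F(L_j)\ge4\theta_j$, and the test fails with probability at most $e^{-n\theta_j/2}$. ∎

### B.4 Proof of Lemma 2

Let $N^*$ be the smaller of the remaining horizon and the least $L_j$ with $F(L_j)<\theta_j$. This number is deterministic. For the analysis, define all quantities for $t\le N^*$ as if the run never stopped. By Lemma 1, we may include $N\le N^*$ in $\mathcal E$. For $t\le N^*$, every level with $I_{t,j}\ne\emptyset$ has $F_j:=F(L_j)\ge\theta_j$.

**A concentration bound.** Let $\mathcal N$ be a sum of independent Bernoulli variables with $\mathbb E\mathcal N=W\pi_jF_jz$, where $0\le z\le2\lambda_j$. By Bernstein's inequality, a sum of independent Bernoulli variables with mean $\nu$ lies within $\sqrt{2\ell\nu}+\ell$ of $\nu$, except with probability $2e^{-\ell}$. Applying this to $\mathcal N$ and $X_j^i$, and using (2), gives
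$$\Big|\frac{\mathcal N}{W\pi_jF_j}-z\Big|\le3\ell^{-7/2},\qquad |u_j^iF_j-1|\le\frac{4\ell^{-7/2}}{\lambda_j}.$$
Thus, except with probability $4e^{-\ell}$,
$$\Big|\frac{u_j^i\,\mathcal N}{W\pi_j}-z\Big|\le14\ell^{-7/2}\le\ell^{-3}.\tag{6}$$

**Pilot accuracy.** Let $G_{t,j}=W^{-1}\sum_{s\in I_{t,j}}g_s\le\lambda_j$. For a midpoint $p$, the rounds $s\in I_{t,j}$ are counted in $H^0_{t,j}(p)$ independently, with probabilities $\pi_jF_jg_s(p)$. So (6) applies with $z=G_{t,j}(p)$. Within a cell, $G_{t,j}$ varies by at most $ML_j/(Wm_j)\le\ell^{-2}$. Summing over levels gives $\|\widetilde G_t-G_t\|_\infty\le2/\ell\le1/32$.

**List size.** Consider the numbers $G_t(p)+Z_p$ in a cell with more than $\ell$ grid prices. Condition on which $\ell$ of them are largest and on the values of all the others. Let $h$ be the largest of those other values.

The top $\ell$ numbers are then independent, each conditioned to exceed $h$. By memorylessness, each exceeds $h+\ell$ with probability at least $1/e$. So, except with probability $(1-1/e)^\ell$, at most $\ell$ numbers lie within $\ell$ of the cell's maximum. By pilot accuracy, these include all members of $A_{j,t}$ in the cell. Hence $|A_{j,t}|\le\ell m_j$.

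**Inclusion.** Let $p\in C_t$ and $s\in I_{t,j}$, and let $p'$ share a level-$j$ cell with $p$. The function $G_t-G_s$ is $(2L_jM/W)$-Lipschitz. Between rounds $s$ and $t$, the score difference of $p'$ and $p$ therefore changes by at most $4/32+2\ell^{-2}\le1$. It is at most $\ell-2$ in round $t$, so it is at most $\ell-1$ in round $s$. Thus $p\in A_{j,s}$. ∎

### B.5 Proof of Lemma 3

Let $G^i_{t,j}(p)$ be $\ell/W$ times the sum of $g_s(p)$ over the colour-$i$ rounds of $I_{t,j}$. By Hoeffding's inequality over the colours,
$$|G^i_{t,j}(p)-G_{t,j}(p)|\le\ell^{3/2}\sqrt T/W\le\beta/(2\ell),$$
except with probability $2e^{-2\ell}$. Include all these events in $\mathcal E$. In particular, $G^i_{t,j}\le2\lambda_j$.

Condition on $\mathcal F$, within $\mathcal E$. The lists are now fixed. Different colours use disjoint calibration rounds and disjoint probe rounds, and probes do not depend on $\widehat x$. This proves independence.

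Fix $p\in C_t$. By Lemma 2, $p$ occupies one of the first $\ell m_j$ positions of $A_{j,s}$ for every $s\in I_{t,j}$. Each colour-$i$ round $s$ of this window is therefore counted in $H^i_{t,j}(p)$ independently, with probability $\ell\pi_jF_jg_s(p)$.

The count is independent of $u^i_j$, and the binomial formula gives $F_j\mathbb Eu_j^i=1-(1-F_j)^{n+1}$. Hence
$$\mathbb E[H^i_{t,j}(p)\mid\mathcal F]=\big(1-(1-F_j)^{n+1}\big)\,G^i_{t,j}(p).$$
By (2), $(1-F_j)^{n+1}\le e^{-\ell}$. Before clipping, the mean of $\xi^i_t(p)$ is thus within $\beta/2+Te^{-\ell}$ of $G_t(p)-\widetilde G_t(p)$.

By (6), except with conditional probability $4\ell e^{-\ell}$, the unclipped value has magnitude at most $\ell^{-2}+\beta+1/32\le1/16$. Its magnitude is always at most $T^2$, because $W\pi_j\ge1$ and, once calibration has ended, $u_j^i\le n+1\le T$. Clipping therefore changes the mean by at most $4\ell T^2e^{-\ell}$. The total error is at most $\beta$. ∎

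### B.6 Proof of Lemma 4

For $\|\xi\|_\infty\le1/2$,
$$f(\xi)_p=\widetilde x_pe^{\xi_p}\sum_{h\ge0}\Big(-\sum_{p'}\widetilde x_{p'}(e^{\xi_{p'}}-1)\Big)^h .$$
The absolute values of the degree-$k$ coefficients sum to at most $\widetilde x_p$ times the coefficient of $z^k$ in $e^z/(2-e^z)$. The latter series has nonnegative coefficients and is below $5$ at $z=1/2$. The symmetric multilinear form of a monomial is an average of products of coordinates. Therefore
$$|f_k(\xi^1,\dots,\xi^k)_p|\le5\cdot2^k\,\widetilde x_p\prod_{i\le k}\|\xi^i\|_\infty .\tag{7}$$
It follows that $|\widehat x_t(p)-\widetilde x_p|\le5\widetilde x_p\sum_{k\ge1}8^{-k}<\widetilde x_p$. The coordinates of $f$ sum to $1$, so those of each $f_k$ sum to $0$. Hence $\widehat x_t$ is a distribution.

On $\mathcal E$, let $\xi=G_t-\widetilde G_t$ and $\bar\xi^i=\mathbb E[\xi_t^i\mid\mathcal F]$. By independence and multilinearity,
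$$\mathbb E[\widehat x_t\mid\mathcal F]=\widetilde x+\sum_{k=1}^{\ell-1}f_k(\bar\xi^1,\dots,\bar\xi^k).$$
Replace the arguments by $\xi$ one at a time. By (7) and Lemma 3,
$$\big\|\mathbb E[\widehat x_t\mid\mathcal F]-f(\xi)\big\|_1\le\sum_{k\ge1}5\cdot2^kk\beta\,16^{1-k}+5\sum_{k\ge\ell}8^{-k}\le14\beta+6\cdot8^{-\ell}.$$

Finally, $f(\xi)$ is $x_t$ conditioned on $C_t$. By pilot accuracy, each price outside $C_t$ has $x_t(p)\le e^{3-\ell}$. Thus $\|f(\xi)-x_t\|_1\le2Te^{3-\ell}$, and the lemma follows. ∎

### B.7 Proof of Theorem 3

Restricting the comparator $p^*$ to the grid costs at most $M$. We show that a run has expected regret at most $C\ell^{14}W$ against $p^*$. This is trivial if $\gamma>1$.

Otherwise, calibration costs at most $2\ell n\le C\ell^9W$, and probing costs at most $\gamma T=\ell^{14}W$. The valuations of round $t$ are independent of $\widehat x_t$ and $N$. Since $N$ is $\mathcal F$-measurable, Lemmas 2 and 4 bound the remaining regret by
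$$\mathbb E\sum_{t\le N}\big(g_t(p^*)-\langle x_t,g_t\rangle\big)+15T\beta+1 .$$
Here $T\beta\le\ell^3W$, because $W\ge T^{3/4}$.

Let $x_t^+(p)\propto\exp\big(Z_p+W^{-1}\sum_{s\le t}g_s(p)\big)$, and let $\Phi_t$ be the logarithm of its normalizing constant. Convexity gives $W(\Phi_t-\Phi_{t-1})\le\langle x_t^+,g_t\rangle$. Also $W\Phi_N\ge\sum_{t\le N}g_t(p^*)$ and $\Phi_0\le\ln T+\max_pZ_p$. Since $x_t\ge e^{-L_0/W}x_t^+$ pointwise,
$$\sum_{t\le N}\big(g_t(p^*)-\langle x_t,g_t\rangle\big)\le W\big(\ln T+\max_pZ_p\big)+TL_0/W .$$
As $\mathbb E\max_pZ_p\le\ell(1+\ln T)$ and $TL_0\le2W^2$, the right side has expectation at most $C\ell^2W$.

The first $W\ge4\rho$ is at most $8\rho$. By Lemma 1, the algorithm goes past this value with probability at most $T^{-3}$. Summing the geometric series over runs proves the theorem. ∎

### B.8 Proof of Lemma 5

Since $x_i\propto e^{y_i}$, for any $i,i'$ we have
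$$\langle y_i-y_{i'},e_k-x_i\rangle=\ln x_i(k)-\ln x_{i'}(k)-\mathrm{KL}(x_i\|x_{i'}).$$
Take $i'=i-2^j$ and sum over $1\le i\le m$. The logarithms telescope to at most $2^j\ln K$, because $x_i$ is uniform for $i\le0$. By (3) and Pinsker's inequality,
$$\sum_{i=1}^m\langle Y_i-Y_{i-1},e_k-x_i\rangle\le WJ\ln K-\frac W2\Lambda,\qquad \Lambda=\sum_{j<J}2^{-j}\sum_{i=1}^m\|x_i-x_{i-2^j}\|_1^2 .\tag{8}$$

Draw $\sigma$ uniformly from $\{1,\dots,2^J\}$. Let $[i]_j$ be the largest point of $\sigma+2^j\mathbb Z$ not exceeding $i$. Then
$$e_k-x_i=(e_k-x_{[i]_J})-\sum_{j<J}(x_{[i]_j}-x_{[i]_{j+1}}).$$
The first term has $\ell_1$ norm at most $2$, and it is constant on each of at most two intervals covering $[1,m]$. The $j$th summand is constant on each interval $[h,h+2^j)$ with $h\in\sigma+2^j\mathbb Z$. There it equals $0$ or $x_h-x_{h-2^j}$, and it vanishes if $h\le0$.

Put $\delta=\|\Delta\|_{\rm var}$. Summing the increments of $\Delta$ over these intervals and applying Cauchy–Schwarz gives
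$$\sum_{i=1}^m\langle\Delta_i-\Delta_{i-1},e_k-x_i\rangle\le4\delta+\delta\Big(J\sum_{j<J}\ \sum_{h\in[1,m]\cap(\sigma+2^j\mathbb Z)}\|x_h-x_{h-2^j}\|_1^2\Big)^{1/2}.$$
The double sum has mean $\Lambda$ over $\sigma$. So the left side is at most $4\delta+\delta\sqrt{J\Lambda}$. Add (8) and use $\delta\sqrt{J\Lambda}-W\Lambda/2\le J\delta^2/(2W)$. ∎

### B.9 Proof of Lemma 6

Number the batches globally for now. There are at most $L$ of them. For $0\le i<i'$, define
$$A^+_{i,i'}=\{t:i<o(t)\le i'<v(t)\},\qquad A^-_{i,i'}=\{t:o(t)\le i<v(t)\le i'\}.$$
Let $A$ be any one of these sets, and let $V(A)$ count the pairs of $V$ that lie inside $A$.

**Counting.** All rounds of $A$ satisfy $o(t)\le h<v(t)$ for a common batch $h$. Let $t_0$ be the first round of that batch. Apart from at most $L$ rounds, those in $A$ satisfy $t<t_0\le t+D_t$.

Split the latter into $J$ groups according to $2^j\le t_0-t<2^{j+1}$. Two rounds $s,t$ in group $j$ satisfy $|s-t|<2^j\le\min\{D_s,D_t\}$. By Cauchy–Schwarz,
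$$(|A|-L)_+^2\le2J\,V(A).\tag{9}$$

**Concentration.** Whether $t\in A$ is determined by $D_t$, which is independent of the learner's randomization in round $t$. Hence
$$\exp\Big(\sum_{s\le t}\mathbb I\{s\in A\}\big(\mathbb I\{s\text{ probes }k\}-2/L\big)\Big)$$
is a supermartingale in $t$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$, all these sets satisfy
$$\Big\|\sum_{t\in A}\widehat r_t\Big\|_\infty\le2|A|+CL\log T .\tag{10}$$
We work on this event. Since $\widehat r_t\ge0$, the right side also bounds the sum over any subset of $A$.

**Variation.** An increment of $\Delta^{(m)}$ from batch $i$ to batch $i'$ is a sum over a subset of $A^+_{i,i'}$ minus a sum over a subset of $A^-_{i,i'}$. Along an increasing sequence of batches, the sets $A^+$ are disjoint, and so are the sets $A^-$. By (9) and (10), in every run and for every $m$,
$$\|\Delta^{(m)}\|_{\rm var}^2\le C(JV+L^3\log^2T)\le\Gamma^2,\qquad \Gamma:=C'(T^{3/4}+\sqrt V)\log T,$$
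for a universal constant $C'\ge1$. The left side of (10) is also at most $\Gamma$. Thus $W$ never exceeds $2\Gamma$, and there are $O(\log T)$ runs.

**Regret.** Consider a prefix of a run that ends in its batch $m$. The test at batch $m$ passed, so $\|\Delta^{(m)}\|_{\rm var}\le W$. Moreover,
$$Y_i+\Delta_i^{(m)}=\sum_{t:\,o(t)\le i,\ v(t)\le m}\widehat r_t .$$
By Lemma 5, the rounds with $v(t)\le m$ contribute at most $CW\log^2T$ to $\sum_t\langle\widehat r_t,e_k-x_{[t]}\rangle$. The other rounds of the prefix lie in a single set $A^+$, so they contribute at most $\Gamma$. Summing over runs,
$$\sum_{t\le\tau}\langle\widehat r_t,e_k-x_{[t]}\rangle\le C\Gamma\log^2T .$$
Off the event (10), this sum is at most $LT\le T^2$.

Finally, $x_{[t]}$ and $\{t\le\tau\}$ are determined before round $t$. Given the past and the tuple of round $t$, the mean of $\widehat r_t$ is $r_t$. Taking expectations proves the lemma. ∎

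### B.10 Proof of Theorem 4

**(i)** Discretization costs at most $MT/K\le MT^{3/4}$. Probing costs at most $TK/L\le CT^{3/4}$. Lemma 6 with $\tau=T$ bounds the rest.

**(ii)** Let $h=1/\lceil T^{1/4}\rceil$ and $\mathcal B=(T^{3/4}+\mathbb E\sqrt V)\log^3T$. Fix a comparator $p$, and multiples $p^-,p^+$ of $h$ in $[0,1]$ with $p^-\le p\le p^+=p^-+h$.

*Phase 1.* Run Algorithm 2 on all pairs $(q,q')$ of multiples of $h$ in $[0,1]$ with $q'-q\in\{h,2h,4h,\dots\}$. The reward is the profit, the weight is $q'-q$, and the probe posts the pair itself. There are $O(T^{1/4}\log T)\le L$ arms. Stop after the first round $\tau$ at which the profit confirmed by both signals reaches $hT$, or at the horizon.

The grouping used for (9) shows that at most $\sqrt{2JV}$ rounds satisfy $t<\tau\le t+D_t$. So the true profit of the phase is at most $hT+1+\sqrt{2JV}$. Probing costs $O(T^{3/4}\log T)$. By Lemma 6, every arm therefore has $\mathbb E\sum_{t\le\tau}r_t(k)\le C\mathcal B$.

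Suppose that $S_t\le p\le B_t$. If $B_t-p^+\ge h$, some arm $(p^+,p^++2^jh)$ has profit at least $(B_t-p^+)/2$. If $p^--S_t\ge h$, some arm $(p^--2^jh,p^-)$ has profit at least $(p^--S_t)/2$. Hence $GFT_t(p,p)$ is at most $3h$ plus twice the total reward of $O(\log T)$ fixed arms. The learner's gain in this phase is nonnegative, so its regret is at most $C\mathcal B\log T$.

*Phase 2.* Restart Algorithm 2 on the pairs $(q+h,q)$, for $q=0,h,\dots,1-h$. Such an arm has weight $1$ and reward $(B_t-S_t)_+\mathbb I\{S_t\le q+h,\ q\le B_t\}$. Its probe is $(\min\{U,q+h\},\max\{U,q\})$ with $U$ uniform. The probability that both agents accept this probe equals the reward.

The arm $(p^+,p^-)$ has reward at least $GFT_t(p,p)$. Posting any arm earns at least its reward minus $h$, and a probe earns at least $0$. Applying Lemma 6 conditionally on Phase 1 bounds the regret of this phase by $C\mathcal B$.

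Phase 1 never loses money. Phase 2 loses at most $h$ per round, and it starts only after a profit of $hT$ has been confirmed. The total profit is therefore nonnegative. ∎
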